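# THE LENGTH OF HYBRID GENERALIZED PROXIMAL TRAJECTORIES: INSTABILITY AT THE BOUNDARY AND AN ITERATED-LOGARITHM LAW

Claude

*Autonomous unpublished manuscript*

We ask whether the inexact hybrid generalized proximal method of Solodov and Svaiter travels a finite distance when it minimizes a convex function in $R^n$, and whether the error tolerance matters. The Bregman function is assumed to have a surjective gradient. If it is locally strongly convex with locally Lipschitz gradient and some minimizer is interior, the length is finite for every tolerance $\sigma<1$, and the accepted errors are automatically summable. At the boundary, finiteness fails for every such Bregman function, smooth or not, on every polyhedron $C\ne R^n$ with $n\ge3$. For any positive tolerances, however fast they vanish, there are a Lipschitz convex objective and regularization parameters that admit a trajectory of infinite length. For zero tolerance and the entropy on the simplex with $n$ vertices, we determine the worst-case length over all convex objectives and parameters. If the initial coordinates are at least $\varepsilon$, it is of order $(\log^*(1/\varepsilon))^{n-2}$, where $\log^*$ is the iterated logarithm.

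*Key words.* Proximal point method, Bregman function, relative error, self-contracted sequence, finite length.

## 1. Introduction.

The subject of this paper is the total distance covered by a generalized proximal point method. Consider the minimization of a convex function $g$ over a closed convex set $C\subset R^n$, and let $D$ be the distance associated with a Bregman function $f$ on $C$. Given $x^k$ and $c_k>0$, the hybrid method of Solodov and Svaiter (2000) looks for $y^k\in C$ and $v^k\in\partial g(y^k)$ such that the point $x^{k+1}$ defined by

$$\nabla f(x^{k+1})=\nabla f(x^k)-c_kv^k \tag{1}$$

passes the relative error test

$$D(y^k,x^{k+1})\le\sigma^2D(y^k,x^k). \tag{2}$$

Here $\sigma\in[0,1)$ is the tolerance, and $\sigma=0$ gives the exact method.

Test (2) was designed to replace the summable errors of Eckstein (1998), and its authors saw no direct relation between the two schemes. They proved that the iterates converge and that $\sum_kD(y^k,x^k)<\infty$. For quadratic $f$, this says that the steps and the errors are square summable. We ask whether they are summable, and whether a small tolerance can change the answer.

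For exact Euclidean methods, finite length follows from the theory of self-contracted curves. See Manselli and Pucci (1991), Daniilidis, Ley and Sabourau (2010), Daniilidis et al. (2015), and Böhm and Daniilidis (2020). Stepanov and Teplitskaya (2017) treat arbitrary norms, and Zolotov (2018) treats a class of metric spaces. These results do not apply here: $D$ is not a metric, and for $\sigma>0$ the values $g(y^k)$ need not decrease. In Bregman geometry, Chen, Fan and So (2026) obtain finite length for separable kernels under a scaled Kurdyka–Łojasiewicz property, which they verify for subanalytic objectives. We impose no such property. Bolte and Pauwels (2022) construct a special kernel for which mirror descent diverges. Our counterexample works for any prescribed kernel, and its iterates converge.

The answer has three parts.

- With an interior minimizer and a regular $f$, the tolerance is harmless. The length is finite, and the points $y^k$ eventually satisfy Eckstein's conditions (Theorem 3.1).
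- On polyhedra other than $R^n$, with $n\ge3$, arbitrarily small tolerances can produce infinite length (Theorem 3.2). The cause is the steepness of $f$ at the boundary, the same property that makes the subproblems unconstrained.
- For the exact entropic method on the simplex, the worst-case length is a power of the iterated logarithm of the initial distance to the boundary. We find the exact power (Theorem 3.3).

Section 2 collects the facts on Bregman distances that we need and constructs long chains near the boundary. Section 3 states the main results. The first two are proved in §4, and the third in §5.

We write $[i,j]$ for an interval of integers and $B(s,\varepsilon)$ for an open Euclidean ball. For $t>0$, $\log^*t$ is the least number of applications of $\log$ that bring $t$ to a value at most $1$.

## 2. Bregman distance and chains.

Let $C\subset R^n$ be closed and convex with nonempty interior. For $y\in C$ and $x\in\operatorname{int}(C)$, put
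$$D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
As in Solodov and Svaiter (2000, Definition 2.1), $f$ is a *Bregman function* if the following hold:

1. $f$ is strictly convex and continuous on $C$.
2. $f$ is continuously differentiable on $\operatorname{int}(C)$.
3. The sublevel sets of $D(y,\cdot)$ are bounded for each $y\in C$.
4. $D(y,x)\to0$ as $x\to y$.

**Throughout, $f$ is a Bregman function and $\nabla f$ maps $\operatorname{int}(C)$ onto $R^n$.** This implies their hypotheses H1 (solvability of subproblems) and H2 (boundary coerciveness). With $f=+\infty$ outside $C$, the conjugate $f^*$ is then finite and differentiable, $\nabla f^*=(\nabla f)^{-1}$, and $f$ grows superlinearly (Rockafellar 1970, §§13, 26).

We use the three-point identity of Chen and Teboulle (1993),

$$D(z,x)=D(z,x')+D(x',x)-\langle\nabla f(x)-\nabla f(x'),z-x'\rangle, \tag{3}$$

and two results of Solodov and Svaiter (2000).

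- *Restricted triangular inequality* (their Lemma 2.2): $D(y,w)+D(w,x)\le D(y,x)$ when $w$ lies between $x$ and $y$.
- *Consistency* (their Theorem 2.4): if $D(y^k,x^k)\to0$ and one of the two sequences converges, then both converge to the same limit.

For the scalar entropy, the first result has a counterpart for square roots. Put $d(y,x)=y\log(y/x)-y+x$.

**LEMMA 2.1.** *If $x,y>0$ and $t$ lies between them, then*
$$\sqrt{d(y,x)}\ge\sqrt{d(y,t)}+\sqrt{d(t,x)/2}.$$

PROOF. By Taylor's formula, $d(y,\tau)=(y-\tau)^2h(y,\tau)$, where
$$h(y,\tau)=\int_0^1\frac{(1-\lambda)\,d\lambda}{(1-\lambda)\tau+\lambda y}.$$
This function decreases in $y$, and $h(0,\tau)=2h(\tau,\tau)$. Hence $h(y,\tau)\le2h(t,\tau)$ whenever $t$ lies between $\tau$ and $y$. Since $\partial_\tau d(y,\tau)=(\tau-y)/\tau$,
$$\Big|\partial_\tau\sqrt{d(y,\tau)}\Big|=\frac1{2\tau\sqrt{h(y,\tau)}}\ge\frac1{\sqrt2}\Big|\partial_\tau\sqrt{d(t,\tau)}\Big|.$$
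Both square roots decrease as $\tau$ moves from $x$ to $t$. Integrating gives the claim. □

The next lemma turns a family of cuts into a convex objective. It is a version of the construction of Afriat (1967).

**LEMMA 2.2.** *Let $\{y_i\}$ be a bounded finite or infinite sequence. Suppose that vectors $\nu_i$ and numbers $\delta_i>0$ satisfy $\langle\nu_i,y_j-y_i\rangle\le-\delta_i$ for all $j>i$. Then there are a $1$-Lipschitz convex function $g$ on $R^n$ and numbers $\mu_i\in(0,1]$ with $\mu_i\nu_i\in\partial g(y_i)$. Any point $s$ with $\langle\nu_i,s-y_i\rangle\le-\delta_i$ for all $i$ minimizes $g$.*

PROOF. Let $\ell_i(x)=\mu_i(\delta_i+\langle\nu_i,x-y_i\rangle)$. Choose the $\mu_i\in(0,1]$ successively, so small that $\mu_i\|\nu_i\|\le1$, $\mu_i\delta_i\le1$, and $\ell_i(y_j)\le\mu_j\delta_j$ for all $j<i$. The function $g=\max\{0,\sup_i\ell_i\}$ is finite, convex and $1$-Lipschitz. For $i<j$ we have $\ell_i(y_j)\le0$, so $g(y_j)=\ell_j(y_j)$. Finally, $g(s)=0$. □

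**DEFINITION 2.3.** Points $z^0,\dots,z^N\in\operatorname{int}(C)$ form a *chain* if
$$\langle\nabla f(z^k)-\nabla f(z^{k+1}),\,z^l-z^{k+1}\rangle<0\qquad\text{for all } l\ge k+2 .$$
The chain is *directed to* $s\in C$ if the same inequality holds with $s$ in place of $z^l$, for every $k<N$.

By Lemma 2.2, every chain is the beginning of an exact proximal trajectory for some convex function. By (3), $D(s,z^k)$ decreases along a chain directed to $s$. Near the boundary, such chains can be long although $D(s,z^0)$ is small.

**LEMMA 2.4.** *Let $F\neq C$ be an exposed face of $C$ of dimension at least two, and let $s\in\operatorname{ri}(F)$. For all $\tau,L>0$ there is a chain directed to $s$ with $D(s,z^0)<\tau$ and $\sum_k\|z^{k+1}-z^k\|>L$.*

PROOF. We build a spiral in $F$ and then lift it into the interior. Assume $s=0$. Choose $a$ with $\langle a,\cdot\rangle\ge0$ on $C$ and $F=C\cap a^\perp$, and let $V$ be the span of $F$. For $q\in V$ and $\Lambda\ge0$, define $x(q,\Lambda)=\nabla f^*(q-\Lambda a)$ and
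$$E(q,\Lambda)=D(0,x(q,\Lambda))=f(0)+\max_{x\in C}\{\langle q,x\rangle-f(x)-\Lambda\langle a,x\rangle\},$$
$$H(q)=f(0)+\max_{u\in F}\{\langle q,u\rangle-f(u)\}.$$
The last maximum is attained at a single point $u(q)$. Thus $H$ is convex and continuously differentiable on $V$, with gradient $u(q)$. Since $0\in\operatorname{ri}(F)$, $H$ is coercive and has minimum value $0$, attained at some $q_*$.

We have $E\ge H$. Hence, for fixed $q$, the points $x(q,\Lambda)$ and the numbers $\Lambda\langle a,x(q,\Lambda)\rangle$ are bounded. As $\Lambda\to\infty$, every cluster point lies in $F$ and attains the maximum defining $H$. Therefore

$$x(q,\Lambda)\to u(q),\qquad E(q,\Lambda)\to H(q). \tag{4}$$

Also, $E$ is convex in $\Lambda$ with derivative $-\langle a,x(q,\Lambda)\rangle$. So for $\Lambda'<\Lambda$,

$$(\Lambda-\Lambda')\langle a,x(q,\Lambda)\rangle\le E(q,\Lambda')-H(q). \tag{5}$$

*The spiral.* Take orthonormal $a_1,a_2\in V$ and a positive integer $m$. For $0\le t\le2\pi m$, let $\omega(t)=a_1\cos t+a_2\sin t$, and let $h(t)$ decrease linearly from $\tau/2$ to $\tau/4$. There is a unique $R(t)>0$ such that $q(t)=q_*+R(t)\omega(t)$ satisfies $H(q(t))=h(t)$. By convexity and coercivity,
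$$\langle u(q(t)),\omega(t)\rangle\ge h(t)/R(t)\ge\alpha>0,$$
with $\alpha$ independent of $m$. By the implicit function theorem, $q(\cdot)$ is continuously differentiable, and $\langle u(q(t)),q'(t)\rangle=h'(t)$ is a negative constant.

Take a partition $t_0<\dots<t_N$ of $[0,2\pi m]$ that contains the multiples of $\pi$. Put $q^k=q(t_k)$ and $u^k=u(q^k)$. If the partition is fine enough, uniform continuity gives
$$\beta_k:=\langle q^k-q^{k+1},u^{k+1}\rangle>0\qquad\text{for all }k<N.$$
At the multiples of $\pi$, $\langle u,a_1\rangle$ is alternately at least $\alpha$ and at most $-\alpha$. Hence $\sum_k\|u^{k+1}-u^k\|\ge4\alpha m$. Choose $m$ so that this exceeds $L$.

*The lift.* Let $\beta=\frac12\min_k\beta_k$. Starting from a large $\Lambda_N$, define backwards
$$z^k=x(q^k,\Lambda_k),\qquad w_k=\langle a,z^k\rangle>0,\qquad \Lambda_k=\Lambda_{k+1}+\beta/w_{k+1}.$$
Let $\Lambda_N\to\infty$. By (4), $z^k\to u^k$ and $D(0,z^0)\to\tau/2$. By (4) and (5),
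$$\beta w_k/w_{k+1}\le E(q^k,\Lambda_{k+1})-H(q^k)\to0.$$
The vector $\nu^k=\nabla f(z^k)-\nabla f(z^{k+1})$ equals $q^k-q^{k+1}-(\beta/w_{k+1})a$. Therefore
$$\langle\nu^k,0-z^{k+1}\rangle\to\beta-\beta_k<0,$$
and for $l\ge k+2$,
$$\langle\nu^k,z^l-z^{k+1}\rangle=O(1)-\beta w_l/w_{k+1}\to-\infty .$$
All the requirements hold once $\Lambda_N$ is large. □

## 3. The method and the main results.

Let $g$ be a closed proper convex function that attains its minimum over $C$, with $\operatorname{Dom}(\partial g)\cap\operatorname{int}(C)\ne\emptyset$. A *run* is a sequence satisfying (1) and (2), with $x^k\in\operatorname{int}(C)$, $y^k\in C$, $v^k\in\partial g(y^k)$ and $\inf_kc_k>0$. Its *length* is $\sum_k\|x^{k+1}-x^k\|$.

Applying (3) twice and using the subgradient inequality, we obtain, as in Solodov and Svaiter (2000, Lemma 4.1),

$$D(z,x^{k+1})\le D(z,x^k)-(1-\sigma^2)D(y^k,x^k)\qquad\text{if } z\in C,\ g(z)\le g(y^k). \tag{6}$$

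Call $f$ *regular* if it is strongly convex with Lipschitz gradient near each point of $\operatorname{int}(C)$. A continuous positive definite Hessian is sufficient.

**THEOREM 3.1.** *Suppose that $f$ is regular, $\sigma\in[0,1)$, and some minimizer lies in $\operatorname{int}(C)$. For every run, with limit $\bar x$, there is $M$ such that for all large $j$,*
$$\sum_{k\ge j}\sqrt{D(y^k,x^k)}\le M\|x^j-\bar x\|.$$
*The run has finite length. The errors $e^k=\nabla f(y^k)-\nabla f(x^{k+1})$ are defined for all large $k$, and their norms are summable.*

For large $k$, relation (1) can be rewritten as
$$(e^k-e^{k-1})+\nabla f(y^{k-1})\in c_k\partial g(y^k)+\nabla f(y^k).$$
So in this case a tail of the bounded sequence $\{y^k\}$ is a trajectory of Eckstein's method with summable errors.

**THEOREM 3.2.** *Suppose that $C$ has a proper exposed face of dimension at least two. Let $x^0\in\operatorname{int}(C)$ and $\sigma_k\in(0,1)$, $k\ge0$, be arbitrary. Then there are a $1$-Lipschitz convex function $g$ on $R^n$, parameters $c_k\ge1$, and a run from $x^0$, with tolerance $\sigma_k$ at iteration $k$, that converges to a minimizer and has infinite length.*

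No regularity of $f$ is needed here. The hypothesis on $C$ holds for every polyhedron other than $R^n$ when $n\ge3$. Pauwels (2023, Theorem 1) showed that a compact set carrying a boundary coercive Bregman function is a polytope. Thus, under our standing assumption, Theorem 3.2 covers every compact $C$ in dimension $n\ge3$.

Together, the two theorems give a characterization. *Let $n\ge3$, let $C$ be a polyhedron, let $f$ be regular, and let $0<\sigma<1$. Then all runs, for all objectives, have finite length if and only if $C=R^n$.*

For the exact method, Lemmas 2.2 and 2.4 rule out a bound on the length in terms of $D(s,x^0)$ alone. For the entropy we can say precisely how the length deteriorates. Let $C$ be the unit simplex of $R^n$, $n\ge2$, regarded as a subset of its affine hull, and let $f(x)=\sum_ix_i\log x_i$. Denote by $L_n(\varepsilon)$ the supremum of the lengths of all runs with $\sigma=0$ and $\min_ix^0_i\ge\varepsilon$. The supremum ranges over all objectives and all parameters.

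**THEOREM 3.3.** *There are constants $a_n,A_n>0$ such that, for all sufficiently small $\varepsilon>0$,*
$$a_n\big(\log^*(1/\varepsilon)\big)^{n-2}\le L_n(\varepsilon)\le A_n\big(\log^*(1/\varepsilon)\big)^{n-2}.$$

In particular, for $n\ge4$ Theorem 3.2 describes a real discontinuity at $\sigma=0$. From a fixed starting point, the exact lengths are bounded uniformly over all objectives, while any positive tolerance permits infinite length.

In Theorem 3.2 and in the lower bound of Theorem 3.3, the parameters $c_k$ are chosen together with $g$, and they are large. We do not prove these statements for constant parameters. We also do not know whether Theorem 3.2 holds in the plane.

## 4. Length analysis.

Both upper bounds rest on one combinatorial lemma. The strategy comes from Zolotov (2018, Lemma 11 and Theorem 3): a long self-contracted curve in a metric space contains many points between which little progress is made, and a Ramsey argument excludes such points. Our lemma needs neither symmetry nor a triangle inequality, and it allows the objective values to oscillate.

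Let $\gamma_0,\dots,\gamma_N$ be real numbers. Let $\rho(l,k)\ge0$, for $l\in[0,N]$ and $k\in[0,N+1]$, satisfy
$$\rho(l,k+1)\le\rho(l,k)\qquad\text{whenever }\gamma_l\le\gamma_k .$$
A nonempty interval $[i,j]$ is *descending* if $\gamma_j\le\gamma_k$ for all $k\in[i,j]$. For an interval $I$, put
$$b(I)=\max\{\rho(j,i):[i,j]\subset I\text{ is descending}\},\qquad b(\emptyset)=0.$$
The function $b$ is monotone under inclusion, and $\rho(k,k)\le b(I)$ for $k\in I$. Consider two properties, with constants $r\ge3$, $\theta\in(0,1]$ and $K\ge1$.

**(P)** If $l_1<\dots<l_r$ and all the intervals $[l_1+1,l_t]$, $t\ge2$, are descending, then some $i<j<l$ among these indices satisfy
$$\rho(l,i+1)-\rho(l,j+1)\ge\theta\rho(j,i+1).$$

**(Q)** Every interval $I$, with right end $m$, can be partitioned into intervals $J$, each having a *target* $z(J)\in[\max J,m]$, such that $[\min J,z(J)]$ is descending and
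$$b([k,m])\le K\rho(z(J),k)\quad(k\in J),\qquad\sum_J\rho(z(J),\min J)\le Kb(I).$$

**LEMMA 4.1.** *Under* (P) *and* (Q), $\sum_{k=0}^N\rho(k,k)\le M\,b([0,N])$, *where $M$ depends only on $r,\theta,K$.*

PROOF. We construct generations of disjoint intervals, called blocks. The first generation is the partition of $[0,N]$ given by (Q). For a block $J$, write $w(J)=\rho(z(J),\min J)$, so that $b(J)\le Kw(J)$. Let $S_t$ be the sum of $w(J)$ over generation $t$. Then $S_1\le Kb([0,N])$.

Let $J$ belong to generation $t$. Let $J_1\supset\dots\supset J_t=J$ be its ancestors, with targets $z_1,\dots,z_t$, and put
$$\Phi(k)=\sum_{p\le t}\rho(z_p,k).$$
The $p$th term is nonincreasing on $[\min J_p,\max J_p+1]$.

Discard the last index of $J$ and set $m=\max J-1$. While $m\ge\min J$, look for the largest $i\in[\min J,m]$ with
$$\Phi(i)-\Phi(m+1)\ge(\theta/K)\,b([i,m]).$$
If there is one, discard $i$, call $[i+1,m]$ a *piece*, and replace $m$ by $i-1$. Otherwise call $[\min J,m]$ a piece and stop. Each piece, with right end $m$, satisfies

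$$\Phi(k)-\Phi(m+1)<(\theta/K)\,b([k,m])\qquad\text{for all its indices }k. \tag{7}$$

Add $\rho(i,i)$ over the discarded indices and $b(I)$ over the pieces of $J$. The result is at most
$$2b(J)+(2K/\theta)\big(\Phi(\min J)-\Phi(\max J+1)\big).$$
Now sum over generation $t$. Within each ancestor $J_p$, the decrements of $\rho(z_p,\cdot)$ add up to at most $w(J_p)$. The total is therefore at most

$$(4K/\theta)(S_1+\dots+S_t). \tag{8}$$

Generation $t+1$ is obtained by partitioning the nonempty pieces according to (Q). Thus $S_{t+1}\le(4K^2/\theta)(S_1+\dots+S_t)$.

We claim that generation $r$ is empty. Otherwise, take nested blocks $J_1\supset\dots\supset J_r$ with targets $z_1,\dots,z_r$. Since $z_{t+1}$ lies in a piece of $J_t$,
$$\min J_t\le z_{t+1}<\max J_t\le z_t .$$
So $z_r<\dots<z_1$ satisfy the hypothesis of (P). Let $p<t<t'$ and $k=z_{t'}+1$. Then $k\in J_t$. Let $m\ge z_t$ be the right end of the piece of $J_{t-1}$ that contains $J_t$, and let $\Phi$ be the function attached to $J_{t-1}$. By (7) and (Q),
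$$\rho(z_p,k)-\rho(z_p,z_t+1)\le\Phi(k)-\Phi(m+1)<\theta\rho(z_t,k).$$
This contradicts (P).

Every index is therefore discarded in one of the first $r-1$ generations. The conclusion follows from (8) and the recursion for $S_t$. □

To verify (P), we use a standard coloring fact. *If the pairs from an ordered set of $2^Q+1$ elements receive $Q$ colors, then there are $i<j<l$ such that $(i,j)$ and $(j,l)$ have the same color.* Indeed, attach to each element the set of colors of the pairs ending at it. Two elements $j<l$ receive the same set, and that set contains the color of $(j,l)$.

PROOF OF THEOREM 3.1. By Solodov and Svaiter (2000, Proposition 4.4), $x^k$ converges to a minimizer $\bar x\in\operatorname{int}(C)$. By (6), $D(y^k,x^k)\to0$, so $y^k\to\bar x$ by consistency. Drop finitely many iterations, and multiply $f$ and the $c_k$ by a constant. We may then assume that all $x^k,y^k$ lie in a ball around $\bar x$ on which, for some $\kappa\ge1$,
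$$\|y-x\|\le\sqrt{D(y,x)}\le\kappa\|y-x\|,\qquad\|\nabla f(y)-\nabla f(x)\|\le2\kappa^2\|y-x\|.$$

Fix $N$. Put $\gamma_k=g(y^k)$ and $\rho(l,k)=\sqrt{D(y^l,x^k)}$. By (6), these have the required monotonicity. By (2), a descending interval $[i,j]$ satisfies
$$\rho(j,j+1)\le\sigma\rho(j,j)\le\sigma\rho(j,i).$$
Let $\eta=(1-\sigma^2)/(2\kappa^2)$. If $\rho(j,p)\le\sigma\rho(j,i)$ for some $i,j,p$, then (3) gives

$$\langle\nabla f(x^p)-\nabla f(x^i),y^j-x^i\rangle\ge(1-\sigma^2)\rho(j,i)^2. \tag{9}$$

The Cauchy–Schwarz and triangle inequalities then yield

$$\eta\rho(j,i)\le\|x^p-x^i\|\le2\rho(j,i). \tag{10}$$

*Property* (P). Write $y^j-x^{i+1}=\|y^j-x^{i+1}\|\,\omega_{ij}$ with $\|\omega_{ij}\|=1$. Divide the unit sphere into finitely many cells of diameter at most $\eta/4$, and color $(i,j)$ by the cell of $\omega_{ij}$. For suitable $r$, we obtain $i<j<l$ with $\|\omega_{ij}-\omega_{jl}\|\le\eta/4$. Put
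$$a=\rho(j,i+1),\qquad A=\rho(l,j+1),\qquad h=\nabla f(x^{j+1})-\nabla f(x^{i+1}).$$
By (9) and (10), $\langle h,\omega_{ij}\rangle\ge2\kappa^2\eta a$ and $\|h\|\le4\kappa^2a$. Hence $\langle h,\omega_{jl}\rangle\ge\kappa^2\eta a$. By (3) and (10),
$$\rho(l,i+1)^2=A^2+D(x^{j+1},x^{i+1})+\langle h,y^l-x^{j+1}\rangle\ge A^2+\eta^2a^2+\eta aA .$$
The right side is at least $(A+\eta a/2)^2$, so (P) holds with $\theta=\eta/2$.

*Property* (Q). Suppose that $z$ lies in the ball and $g(z)\le\gamma_j$ for all $j\in[k,m]$. By (6), for such $j$ both $\|z-x^j\|$ and $\sqrt{1-\sigma^2}\,\|y^j-x^j\|$ are at most $\sqrt{D(z,x^k)}$. The triangle inequality gives

$$b([k,m])\le K_0\sqrt{D(z,x^k)},\qquad K_0=\kappa\big(2+(1-\sigma^2)^{-1/2}\big). \tag{11}$$

Given $I$ with right end $m$, set $j_0=\min I-1$. Let $j_t$ minimize $\gamma$ on $[j_{t-1}+1,m]$, and continue until $j_t=m$. Take the intervals $J_t=[j_{t-1}+1,j_t]$ with targets $j_t$. The first inequality in (Q) follows from (11).

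For the second, put $w_t=\rho(j_t,j_{t-1}+1)$ and $\xi_t=x^{j_{t-1}+1}$. If $t'>t$, then $\rho(j_t,j_{t'-1}+1)\le\rho(j_t,j_t+1)\le\sigma w_t$. So (10) and (11) give
$$\eta w_t\le\|\xi_{t'}-\xi_t\|\le2w_t,\qquad w_{t'}\le K_0w_t .$$
Fix $t$ with $w_t>0$, and consider the points $\xi_{t'}$ with $t'\ge t$ and $w_{t'}>w_t/(2K_0)$. They lie in a ball of radius $2w_t$, and their mutual distances are at least $\eta w_t/(2K_0)$. There are therefore at most $R=R(n,\eta,K_0)$ of them. It follows that $w_{t'}\le w_t/2$ for all $t'\ge t+R$; this is also true when $w_t=0$. Thus $\sum_tw_t\le2R\,b(I)$, which proves (Q).

Apply Lemma 4.1 to $[j,N]$, use (11) with $z=\bar x$, and let $N\to\infty$. This gives the stated estimate. The remaining assertions follow because $\|x^{k+1}-x^k\|\le2\rho(k,k)$ and $\|e^k\|\le2\kappa^2\sigma\rho(k,k)$. □

We turn to the boundary. A single inexact step can place the next iterate at the start of any of the chains of Lemma 2.4 that is close enough to $s$.

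PROOF OF THEOREM 3.2. Let $s$ be a relative interior point of the face. We construct the run in stages $j=1,2,\dots$, each consisting of one inexact step, called the jump, followed by a chain of exact steps. To step $k$ we attach its test point $y^k$ and the vector $\nu^k=\nabla f(x^k)-\nabla f(x^{k+1})$. We also construct radii $1=\varepsilon_0\ge\varepsilon_1\ge\cdots$ such that the test points of stage $j$ lie in $B(s,\varepsilon_{j-1})$.

Suppose that stage $j$ starts at $x=x^k$. By consistency, there is $\tau\in(0,\sigma_k^2D(s,x))$ such that $D(s,z)<\tau$ implies $z\in B(s,\varepsilon_{j-1})$. Lemma 2.4 gives a chain $z^0,\dots,z^N$ directed to $s$, with $D(s,z^0)<\tau$ and length greater than $1$. It lies in $B(s,\varepsilon_{j-1})$. Take its points as the next iterates, with $x^{k+1}=z^0$. The step from $z^i$ to $z^{i+1}$ is exact, with test point $z^{i+1}$.

The chain inequalities are strict and finite in number. Hence there are $\delta>0$ and $\varepsilon'\in(0,\varepsilon_{j-1})$ such that, for every $i<N$,
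$$\langle\nabla f(z^i)-\nabla f(z^{i+1}),z-z^{i+1}\rangle\le-\delta$$
whenever $z\in B(s,\varepsilon')$ or $z=z^l$ with $l\ge i+2$.

For the jump, take $y^k=s+t(x-s)$. If $t>0$ is small, then $y^k\in B(s,\varepsilon')$. Moreover, $D(y^k,z^0)<\sigma_k^2D(y^k,x)$ by continuity of $f$, so the jump passes test (2). By (3),
$$\langle\nu^k,s-y^k\rangle=-t\big(D(s,x)-D(s,z^0)+D(x,z^0)\big)<0 .$$
We can therefore choose $\delta'>0$ and $0<\varepsilon_j\le\min\{\varepsilon',1/j\}$ such that $\langle\nu^k,z-y^k\rangle\le-\delta'$ on $B(s,\varepsilon_j)$. This completes the stage.

Now list the pairs $(y^k,\nu^k)$ stage by stage. Within each stage, list the chain steps in order and **put the jump last**. In this order, the pairs and the point $s$ satisfy the hypotheses of Lemma 2.2. Let $g$ be the resulting function, and let $\mu_k$ be the multiplier of step $k$. With $v^k=\mu_k\nu^k$ and $c_k=1/\mu_k$, we obtain a run. It converges to the minimizer $s$, and every stage has length greater than $1$. □

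## 5. The entropy on the simplex.

In this section,
$$D(y,x)=\sum_{c=1}^ny_c\log(y_c/x_c)=\sum_{c=1}^nd(y_c,x_c).$$
In an exact run, $y^k=x^{k+1}$. Since $\langle v^k,x^k-x^{k+1}\rangle\ge0$, the values $g(x^k)$ are nonincreasing. The subgradient inequality then gives, for $l>k$,

$$\sum_cG_c\ge0,\qquad G_c=(\log x_c^{k+1}-\log x_c^k)(x_c^l-x_c^{k+1}). \tag{12}$$

By (3), it follows that

$$D(x^l,x^{k+1})+D(x^{k+1},x^k)\le D(x^l,x^k)\qquad(l>k). \tag{13}$$

Call a sequence $\{z^k\}$ of positive probability vectors *self-contracted* if $D(z^l,z^j)\le D(z^l,z^i)$ for $i\le j\le l$. By (13), every subsequence of an exact run is self-contracted. We begin with a preliminary estimate, which alone would give only $L_n(\varepsilon)=O(\sqrt{\log(1/\varepsilon)})$.

**LEMMA 5.1.** *There is $M_n$ such that every finite self-contracted sequence satisfies*
$$\sum_k\sqrt{D(z^{k+1},z^k)}\le M_n\max_l\sqrt{D(z^l,z^0)}.$$

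PROOF. Apply Lemma 4.1 with $\gamma_k=-k$ and $\rho(l,k)=\sqrt{D(z^{l+1},z^k)}$. All intervals are descending, and $b([k,m])=\max_{l\in[k,m]}\rho(l,k)$.

For (Q), let $I$ have right end $m$. For $p\ge0$, let $J_p$ consist of those $k\in I$ with
$$2^{-p-1}b(I)<b([k,m])\le2^{-p}b(I).$$
These sets are intervals. If $J_p$ is nonempty, choose its target $z\in[\max J_p,m]$ so that $\rho(z,\max J_p)=b([\max J_p,m])$. Then $2^{-p-1}b(I)<\rho(z,k)\le2^{-p}b(I)$ for all $k\in J_p$. The remaining indices have $b([k,m])=0$, and they receive the target $m$. Thus (Q) holds with $K=2$.

For (P), color a pair of points by the set of coordinates that increase and by a coordinate making the largest contribution to $D$. There are at most $n2^n$ colors. The coloring fact yields three points $x,w,y$, in this order, such that each $w_c$ lies between $x_c$ and $y_c$. Moreover, one coordinate contributes at least the fraction $1/n$ of both $a^2=D(w,x)$ and $A^2=D(y,w)$. Apply Lemma 2.1 to that coordinate, and the restricted triangular inequality to the others. We obtain
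$$D(y,x)\ge A^2+\frac{a^2}2+\frac{\sqrt2}{n}aA\ge\Big(A+\frac a{\sqrt2\,n}\Big)^2 .$$
So (P) holds with $\theta=1/(\sqrt2\,n)$. □

The iterated logarithm enters through the following count.

**LEMMA 5.2.** *Let $B\ge1$ and $t^1,\dots,t^N\in(0,1]^m$. Suppose that, for all $k<l$, we have $d(t^l_c,t^k_c)\le B$ for every $c$, and $t_c^l\log(t^l_c/t^k_c)\ge1$ for some $c$. Then $N\le(\log^*B+4)^m$.*

PROOF. Write $k\to_cl$ if $k<l$ and $t_c^l\log(t^l_c/t^k_c)\ge1$. Consider a path $k_0\to_c\dots\to_ck_p$ with $p\ge4$, and put $\Lambda_i=-\log t_c^{k_i}\ge0$. Then
$$\Lambda_i-\Lambda_{i+1}\ge\exp\Lambda_{i+1}.$$
The bound on $d$, for the pair $k_0,k_2$, gives $\Lambda_0-\Lambda_2\le(B+1)\exp\Lambda_2$. Since $\Lambda_0-\Lambda_2\ge\exp\Lambda_1$, it follows that
$$\Lambda_2\le\exp\Lambda_2\le\Lambda_1-\Lambda_2\le\log(B+1)\le B.$$
Now $\Lambda_{i+1}\le\log\Lambda_i$ and $\Lambda_{p-2}>1$. Hence $p\le\log^*B+3$. This bound is trivial for $p\le3$.

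Let $h_c(k)$ be the largest number of arrows in a $\to_c$ path starting at $k$. If $k\to_cl$, then $h_c(k)>h_c(l)$. So the vectors $(h_c(k))_c$ are distinct, and each entry takes at most $\log^*B+4$ values. □

The next proposition is the upper half of Theorem 3.3.

**PROPOSITION 5.3.** *For small $\varepsilon$, $L_n(\varepsilon)\le A_n(\log^*(1/\varepsilon))^{n-2}$.*

PROOF. Put $B=\log(1/\varepsilon)\ge1$. Then $D(x^l,x^k)\le D(x^l,x^0)\le B$ for $k\le l$. Fix $\eta\in(0,1/4)$ with $\log(1/(2\eta))>4(n^2+n)$. We consider finitely many initial steps and sort them into classes.

For step $k$, let $\alpha$ index a largest coordinate of $x^k$. Let $\beta\ne\alpha$ maximize $\max\{x_c^k,x_c^{k+1}\}$ over $c\ne\alpha$. Let $\delta=2^{-j}$, $j\ge0$, be such that this maximum lies in $(\delta/2,\delta]$. The step has type I if $x^k_\beta\ge\eta\delta$, and type II otherwise. A class consists of the steps with the same $\alpha$, $\beta$, $\delta$ and type.

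Fix a class. At the endpoints of its steps, all coordinates other than the $\alpha$th are at most $\delta$. Thus the $\alpha$th coordinates differ by at most $n\delta$, and each step has length at most $2n\delta$. For $k<l$ in the class, put $P_c=x^l_c\log(x^l_c/x^k_c)$. Since $x^k_\alpha\ge1/n$, we have $P_\alpha\le n^2\delta$.

Call $k$ and $l$ *separated* if $P_c\ge\delta$ for some $c\notin\{\alpha,\beta\}$. Apply Lemma 5.2 to these $n-2$ coordinates divided by $\delta$. It shows that a set of pairwise separated indices has at most
$$N_\delta=(\log^*(B/\delta)+4)^{n-2}$$
elements.

*Type I.* Here $P_\beta\le\delta\log(1/\eta)$. Put $K=n^2+n+\log(1/\eta)$. If $D(x^l,x^k)>K\delta$, then $k$ and $l$ are separated.

Divide the class into consecutive groups. A new group begins at the first $l$ with $D(x^l,x^k)>K\delta$, where $k$ is the first index of the current group. By self-contractedness, the first indices of the groups are pairwise separated. So there are at most $N_\delta$ groups.

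If $k<k'$ are consecutive members of a group, Pinsker's inequality and (13) give
$$\|x^{k+1}-x^k\|^2\le2D(x^{k+1},x^k)\le2D(x^{k'},x^k).$$
By Lemma 5.1, the steps of a group have total length at most $M_n\sqrt{2K\delta}+2n\delta$. The last term accounts for the final step.

*Type II.* We show that every pair $k<l$ in the class is separated. Since $x^k_\beta,x^l_\beta<\eta\delta$ and $x^{k+1}_\beta>\delta/2$, the corresponding term of (12) satisfies
$$G_\beta\le-\tfrac\delta4\log\tfrac1{2\eta}<-(n^2+n)\delta .$$
A term $G_c$ can be positive in only two ways. If $x_c^k<x_c^{k+1}<x_c^l$, then $G_c\le P_c$. If $x_c^l<x_c^{k+1}<x_c^k$, then
$$G_c\le x_c^{k+1}\log(x_c^k/x_c^{k+1})\le x_c^k-x_c^{k+1}.$$
Hence $G_\alpha\le n^2\delta$. If $k$ and $l$ were not separated, we would also have $G_c\le\delta$ for all $c\notin\{\alpha,\beta\}$, contradicting (12). The class therefore has at most $N_\delta$ steps.

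For each $\delta$ there are at most $2n^2$ classes, and each contributes $O(\sqrt\delta\,N_\delta)$ to the length. Since $\log^*(2^jB)\le\log^*B+j$, the total length is at most a constant depending on $n$ times
$$\sum_{j\ge0}2^{-j/2}(\log^*B+j+4)^{n-2}.$$
This sum is $O((\log^*(1/\varepsilon))^{n-2})$. □

For the lower bound, two coordinates oscillate, while the other $n-2$ record the iteration number as the digits of a counter.

**PROPOSITION 5.4.** *For small $\varepsilon$, $L_n(\varepsilon)\ge a_n(\log^*(1/\varepsilon))^{n-2}$.*

PROOF. For $n=2$, take a nonconstant linear objective and start at the midpoint. Now let $m=n-2\ge1$. Take an integer $L\ge2$ and put $N=L^m$. Define
$$t_0=10mN,\qquad t_{i+1}=\exp(3t_i).$$
For $k\in[0,N-1]$, let $k_1,\dots,k_m$ be its digits in base $L$, with the most significant first. For $c\le m$, set
$$\Lambda^k_c=(2-k/N)\,t_{(m-c+1)L-k_c},\qquad x^k_c=\exp(-\Lambda^k_c).$$
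The remaining mass is at least $1/2$. Divide it between $x^k_{n-1}$ and $x^k_n$ in the ratio $1:2$ for even $k$, and $2:1$ for odd $k$. Each step then has length at least $1/5$.

We verify that these points form a chain, that is, that the sum in (12) is positive for $l\ge k+2$. The last two coordinates lie in $[1/6,2/3]$, so $G_{n-1}+G_n\ge-2$.

Let $c$ be the first position at which the digits of $k$, $k+1$ and $l$ do not all agree. Then $k_c\le(k+1)_c\le l_c$ and $k_c<l_c$. Define $i$ by $i+1=(m-c+1)L-k_c$. Since $k_c\le L-2$, we have $i>(m-c)L$.

For $c'<c$, the coordinate increases from $k$ to $k+1$ to $l$, so $G_{c'}\ge0$. For $c<c'\le m$, every $\Lambda_{c'}$ lies in $[0,2t_i]$, so $G_{c'}\ge-2t_i$. For the position $c$ itself there are two cases.

- If $(k+1)_c=k_c$, then $\Lambda_c^k-\Lambda_c^{k+1}=t_{i+1}/N$, and
$$x^l_c-x_c^{k+1}\ge\exp(-2t_i)-\exp(-t_{i+1})\ge\tfrac12\exp(-2t_i).$$
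- If $(k+1)_c=k_c+1$, then $\Lambda_c^k-\Lambda_c^{k+1}\ge t_{i+1}-2t_i\ge t_{i+1}/2$. Also $\Lambda_c^{k+1}\le2t_i$ and $\Lambda_c^{k+1}-\Lambda_c^l\ge t_i/N\ge1$. Hence $x^l_c-x_c^{k+1}\ge\exp(-2t_i)$.

In both cases $G_c\ge\exp(t_i)/(2N)$. Since $t_i\ge10mN$, the sum in (12) is at least
$$\frac{\exp(t_i)}{2N}-2mt_i-2>0 .$$

By Lemma 2.2, applied in the affine hull of the simplex, this chain begins an exact run for a Lipschitz convex objective with $c_k\ge1$. Its length is at least $(L^m-1)/5$, and the coordinates of $x^0$ are at least $\varepsilon_L=\exp(-2t_{mL})$.

Since $\log^*t_{i+1}\le\log^*t_i+2$, we have $\log^*(1/\varepsilon_L)\le K_nL$ for a constant $K_n$. Given a small $\varepsilon$, take the largest $L$ with $K_nL<\log^*(1/\varepsilon)$. Then $\varepsilon_L>\varepsilon$, and the claimed bound follows. □

Propositions 5.3 and 5.4 prove Theorem 3.3.

## References

Afriat, S. N. 1967. The construction of utility functions from expenditure data. *Internat. Econom. Rev.* **8** 67–77.

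Böhm, A., A. Daniilidis. 2020. Ubiquitous algorithms in convex optimization generate self-contracted sequences. arXiv:2003.04201.

Bolte, J., E. Pauwels. 2022. Curiosities and counterexamples in smooth convex optimization. *Math. Programming* **195** 553–603.

Chen, G., M. Teboulle. 1993. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* **3** 538–543.

Chen, H., J. Fan, A. M.-C. So. 2026. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536.

Daniilidis, A., G. David, E. Durand-Cartagena, A. Lemenant. 2015. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.* **25** 1211–1239.

Daniilidis, A., O. Ley, S. Sabourau. 2010. Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. *J. Math. Pures Appl.* **94** 183–199.

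Eckstein, J. 1998. Approximate iterations in Bregman-function-based proximal algorithms. *Math. Programming* **83** 113–123.

Manselli, P., C. Pucci. 1991. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* **38** 211–227.

Pauwels, E. 2023. On the nature of Bregman functions. arXiv:2302.02689.

Rockafellar, R. T. 1970. *Convex Analysis.* Princeton University Press, Princeton, NJ.

Solodov, M. V., B. F. Svaiter. 2000. An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions. *Math. Oper. Res.* **25** 214–230.

Stepanov, E., Y. Teplitskaya. 2017. Self-contracted curves have finite length. *J. London Math. Soc.* **96** 455–481.

Zolotov, V. 2018. Sets with small angles in self-contracted curves. arXiv:1804.00234.
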